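\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\qed}{\hfill $\blacksquare$}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bda}{\mathbf{a}}
\newcommand{\bdb}{\mathbf{b}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\bdh}{\mathbf{h}}
\newcommand{\bdu}{\mathbf{u}}
\newcommand{\bdv}{\mathbf{v}}
\newcommand{\bdo}{\mathbf{0}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\rank}{rank}
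\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Herm}{Herm}

\begin{document}
\title{Global Models and Modeling Numbers of Singular Algebraic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A geometric model of a singular algebraic problem describes a manifold of data,
near one of its points, by a nonredundant system of holomorphic equations with
a unique solution. We ask how many models are needed for the whole manifold.
For complex $m\times n$ matrices of rank $r$ with $n\le m$, the number is exactly
$r(n-r)+1$, whatever unknowns and auxiliary equations are allowed, except that one
model suffices when $m=n=r+1$. The matrices of a fixed Jordan structure have a
single global model if and only if they are nonderogatory or scalar. If smooth real
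equations are allowed, a global model exists if and only if the matrices are
nonderogatory, or have one eigenvalue with block sizes either $(p,\ldots,p)$ or
$(2q,\ldots,2q,q)$ with $q$ odd. The same list determines the similarity classes of
complex matrices that are parallelizable as real manifolds.
\end{abstract}

\section{Introduction}

Ranks, multiple roots, greatest common divisors and Jordan Canonical Forms all jump
under arbitrarily small changes of the data. Following an insight of Kahan
\cite{kahan}, they can nevertheless be computed stably by working on the manifold
of data that share a solution structure. Zeng \cite{zeng} turned this insight into
a general method. The problem is written as an equation $\bdf(\bdu,\bdv)=\bdo$ for
the unknown $\bdv$ at the data $\bdu$, and auxiliary equations are added until
$\bdf$ meets the four conditions of his Geometric Modeling Theorem. That theorem is
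local: the mapping $\bdf$ may depend on the data point. Accordingly, the models of
kernels, greatest common divisors and Jordan blocks in \cite{zeng} contain generic
parameters, and a fixed choice of them may fail at some data.

Can a better formulation serve the entire manifold at once? If not, how many
formulations are needed? We call the smallest such number the {\em modeling
number} of the manifold. The difficulty in finding it is that a model may have any
number of unknowns, of any meaning, and arbitrary holomorphic equations on an
arbitrary open domain.

In this paper, we decide the existence of a global holomorphic model for all four
problems studied in \cite{zeng}. The root-finding and greatest common divisor
problems always have one. For $m\times n$ matrices of rank $r$ with $n\le m$, the
Rank Modeling Theorem shows that the modeling number is $r(n-r)+1$, unless
$m=n=r+1$, where the determinant is a global model. Outside this case, no
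holomorphic formulation improves on the linear auxiliary equations of \cite{zeng}.
Smooth real equations do improve on them: again outside this case, exactly
$r(n-r)/2+1$ smooth models are needed when $r(n-r)$ and $m-n$ are even.

The Jordan Modeling Theorem shows that a Jordan structure has a global holomorphic
model exactly when it is nonderogatory or scalar. Smooth equations add two families,
both with a single eigenvalue. In the first, all Jordan blocks have the same size.
In the second, the sizes are $(2q,\ldots,2q,q)$ with $q$ odd. Thus the structures
$(2,1)$ and $(6,3)$ have global smooth models, while $(4,2)$ has none.

Several earlier results are close to ours. The number $r(n-r)+1$ is known as the
smallest size of a family of linear maps to $\CC^r$ such that each $r$-dimensional
subspace of $\CC^n$ is mapped injectively by one of them \cite{FS,guo}. This is the
count for linear auxiliary equations. What is new here is the lower bound for all
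holomorphic models. Bounding a number of open sets by a cup product goes back to
Lusternik, Schnirelmann and Schwarz, and was applied to algorithms by Smale
\cite{smale}. For square matrices the topology of the normal bundle can give only
about half of our bound, so we use envelopes of holomorphy and Dolbeault cohomology.

The link between global equations and parallelizability is classical; see Forster
\cite{forster} for Stein manifolds. Namikawa \cite{namikawa} proved that, in a simple
Lie algebra, the closure of a nonzero nilpotent orbit is a complete intersection only
if it is the whole nilpotent cone. A model has extra unknowns and is not given at the
boundary of the orbit, so this theorem does not apply directly, but our
Lemma~\ref{l:vertex} and its uses adapt the argument with small representations in
\cite[\S6]{namikawa}. For diagonalizable matrices, our classification of
parallelizable similarity classes reduces to the known result on complex flag
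manifolds \cite{SZ}. Singhof and Wemmer \cite{SW} give a general criterion for the
stable parallelizability of simply connected quotients of compact simple groups in
terms of representation rings. We know of no earlier classification for arbitrary
Jordan structures.

\section{Preliminaries}

Vector spaces are finite-dimensional, and a vector space also denotes the trivial
bundle with that fiber. The normal bundle of a submanifold $\Pi$ of a vector space
$\cU$ is $N=\cU/T\Pi$. For a complex vector bundle $F$, we write $kF$ for the direct
sum of $k$ copies and $F_\RR$ for the underlying real bundle. A bundle is
{\em stably trivial} if its sum with some trivial bundle is trivial. The bundle $N$
is stably trivial as a real bundle if and only if $T\Pi$ is.

We use the following results of complex analysis.
\begin{itemize}
\item[(P1)] A connected open set $D'\subset\CC^k$ has an {\em envelope of
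holomorphy}. This is a connected Stein manifold $\tilde D$ containing $D'$ as an open
subset, with a local biholomorphism $\rho:\tilde D\to\CC^k$ extending the inclusion,
such that every holomorphic function on $D'$ extends to $\tilde D$
\cite[\S5.4]{hormander}.
\item[(P2)] On a Stein manifold, holomorphic subbundles are direct summands, and
holomorphic functions on closed analytic subsets extend to the manifold. Both facts
follow from Cartan's Theorem B \cite{hormander}.
\item[(P3)] On a normal complex space, holomorphic functions extend across analytic
subsets of codimension at least two \cite{GR}. The cone of matrices of rank at most
one is normal. So is the closure of every nilpotent similarity class, and its boundary
has codimension at least two \cite{KP}.
\end{itemize}

We also need a known property of the spin characteristic class $p_1/2$.

\begin{lemma}\label{l:spin}
Let $F$ be a complex vector bundle over a compact connected manifold. If $c_1(F)=0$
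and $F_\RR$ is stably trivial, then $c_2(F)=0$ in integral cohomology.
\end{lemma}

{\bf Proof.}
The group $H^4(B\mathrm{Spin};\ZZ)\cong\ZZ$ is generated by a class $p_1/2$. A
reduction of $F$ to the special unitary group gives a spin structure with
$p_1/2=-c_2(F)$. Stably, this is a spin structure on a trivial bundle, so its structure
group reduces to $\{\pm1\}\subset\mathrm{Spin}(3)$. On $B\mathrm{Spin}(3)$ the class
$p_1/2$ is twice a generator. It therefore restricts to zero in
$H^4(B\{\pm1\};\ZZ)=\ZZ/2$. \qed

\section{Models and modeling numbers}

Let $\Pi$ be a complex submanifold, not necessarily closed, of a vector space $\cU$.

\begin{definition}[Modeling Number]\label{d:model}
A {\em holomorphic model} on an open subset $D$ of $\Pi$ is a holomorphic mapping
$(\bdu,\bdv)\mapsto\bdf(\bdu,\bdv)$ from an open set $\Omega\subset\cU\times\cV$ to
$\cW$, for some complex vector spaces $\cV$ and $\cW$, such that
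\begin{itemize}
\item[\em (a)] at every zero of $\bdf$, the Jacobian $\bdf_{\bdu\bdv}$ is surjective
and the partial Jacobian $\bdf_\bdv$ is injective;
\item[\em (b)] the projection to $\cU$ maps $\bdf^{-1}(\bdo)$ bijectively onto $D$.
\end{itemize}
The model is {\em global} if $D=\Pi$. The {\em modeling number} $\mu(\Pi)$ is the
smallest number of open sets that cover $\Pi$ and each carry a holomorphic model.
{\em Smooth models} and the number $\mu_\infty(\Pi)\le\mu(\Pi)$ are defined in the
same way, with real spaces $\cV$, $\cW$ and $C^\infty$ mappings.
\end{definition}

By (a) and (b), the projection $\bdf^{-1}(\bdo)\to D$ is a bijective immersion and
hence a diffeomorphism. So the zero set is the graph of a holomorphic, respectively
smooth, {\em solution mapping} $\bdh:D\to\cV$.

Definition~\ref{d:model} counts exactly the models of \cite[Theorem 1]{zeng}. The
conditions imposed there at $\bdu_0\in\Pi$ are: (i) $\bdf$ has a zero
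$(\bdu_0,\bdv_0)$; (ii) the Jacobians are as in (a) at this zero; (iii) all zeros
lie over $\Pi$; (iv) for every open neighborhood $\Delta$ of $\bdv_0$, each
$\bdu\in\Pi$ close enough to $\bdu_0$ has a unique solution in $\Delta$. A model on $D$
satisfies them at every point of $D$, since $\bdh$ is continuous. Conversely, suppose
they hold at every point of a set $S\subset\Pi$. By (iv), used with $\Delta=\cV$ and
with small $\Delta$, the solution is unique and satisfies (ii) on an open set
$D\supset S$ of $\Pi$. By (iii), shrinking $\Omega$ gives a model on $D$.

The kernel of the Jacobian of a model is the tangent space of the graph of $\bdh$.
This gives the exact sequences
\begin{equation}\label{seq}
0\to T\Pi\xrightarrow{(I,\,d\bdh)}\cU\oplus\cV
\xrightarrow{(\bdf_\bdu,\,\bdf_\bdv)}\cW\to0,
\qquad 0\to\cV\to\cW\to N\to0
\end{equation}
of bundles over $D$. For smooth models there is no other constraint.

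\begin{lemma}\label{l:smooth}
An open set $D\subset\Pi$ carries a smooth model if and only if $N_\RR$ is stably
trivial over $D$.
\end{lemma}

{\bf Proof.}
Necessity follows from (\ref{seq}). If $N_\RR\oplus\cV\cong\cW$ over $D$, then
$D\times\{\bdo\}$ has a trivial normal bundle in $\cU\times\cV$. It thus has a tubular
neighborhood $\Omega\cong D\times\cW$, and the projection $\Omega\to\cW$ is a
model. \qed

\medskip
Holomorphic models are more rigid, because their data extend to singular points of
the closure of the manifold.

\begin{lemma}\label{l:vertex}
Let a connected complex reductive group $G$ act linearly on $\cU$. Let $\cO$ be a
nonzero orbit that is invariant under nonzero scalars. Assume that $\overline\cO$ is
normal and that $\overline\cO\setminus\cO$ has codimension at least two in it. Let $B$
be a neighborhood of $\bdo$, and let $\bdh$, $\bda$, $\bdb$ be holomorphic mappings from
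$\cO\cap B$ to $\cV$, $\Hom(\cU,\cW)$, $\Hom(\cV,\cW)$ such that
\[
\bda+\bdb\,d\bdh=0 \mbox{ on } T\cO,\quad (\bda,\bdb)\mbox{ is surjective},\quad
\dim\cW-\dim\cV=\codim\cO.
\]
Then, for $A\in\cO$, the action on $N_A$ of the Lie algebra $\mathfrak g_A$ of the
stabilizer of $A$ is the restriction of a representation of $G$.
\end{lemma}

{\bf Proof.}
Let $K$ be a maximal compact subgroup of $G$. We may take $B$ to be a $K$-invariant
ball. By (P3) and (P2), $\bdh$ extends to a holomorphic mapping $H$ on $B$. The bundle
map
\[ \cU\oplus\cV\to\cW,\qquad (\bdu,\bdv)\mapsto\bda\,\bdu+\bdb\,(dH\,\bdu+\bdv) \]
is surjective and annihilates $T\cO\oplus\{\bdo\}$. By the equality of ranks, it
induces a holomorphic isomorphism $N\oplus\cV\cong\cW$ over $\cO\cap B$. Hence $N$ is
the range of a holomorphic idempotent $e:\cO\cap B\to\End(\cW)$. By (P3), $e$ extends
to $\overline\cO\cap B$. The space $\Gamma$ of holomorphic sections of $N$ over
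$\cO\cap B$ is thereby identified with the space of holomorphic
$\phi:\overline\cO\cap B\to\cW$ satisfying $e\phi=\phi$.

The group $K$ acts on $\Gamma$ through its natural action on $N$. Let $\mathfrak m$ be
the ideal of holomorphic functions on $\overline\cO\cap B$ vanishing at $\bdo$. If
$\phi\in\Gamma$ vanishes at $\bdo$, then $\phi=e\phi$ is a combination of the columns
of $e$ with coefficients in $\mathfrak m$. So the kernel of $\phi\mapsto\phi(\bdo)$ is
the $K$-invariant subspace $\mathfrak m\Gamma$, and $K$ acts on
$R=\Gamma/\mathfrak m\Gamma\cong e(\bdo)\cW$. The dimension of $R$ is $\tr e=\rank N$.

The value $\phi(\bdo)$ is the mean of $\phi$ over a circle $\{tA\mid |t|=1\}$ in
$\cO\cap B$. It is therefore continuous under locally uniform convergence on
$\cO\cap B$. It follows that $R$ is a continuous representation of $K$, and so extends
to $G$. It also follows that averaging any linear right inverse of $\Gamma\to R$ over
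$K$ gives a $K$-equivariant right inverse $\iota$. By differentiation and complex
linearity, $\iota$ is equivariant for the Lie algebra of $G$. Evaluation at $A$ now
gives a $\mathfrak g_A$-equivariant map $R\to N_A$, which is bijective for $A$ near
$\bdo$ by continuity. All points of $\cO$ are conjugate, so the lemma follows. \qed

\section{Global modeling case studies}\label{s:cases}

We first construct the holomorphic models. The next two sections show that they cannot
be improved.

\subsection{The root-finding and greatest common divisor problems}\label{s:poly}

Consider the polynomials $p$ of degree $n$ with exactly $k_j$ distinct roots of
multiplicity $j$ for each $j$. The roots cannot in general be ordered consistently,
but the squarefree factorization needs no ordering. Put
\[ \bdf(p;\alpha,g_1,\ldots,g_n)=\alpha\,g_1g_2^2\cdots g_n^n-p, \]
where $\alpha\ne0$, each $g_j$ is monic of degree $k_j$, and $g_1\cdots g_n$ is
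squarefree. Condition (b) and surjectivity are clear. A vector in the kernel of the
partial Jacobian satisfies $\dot\alpha/\alpha+\sum_j j\,\dot g_j/g_j=0$ with
$\deg\dot g_j<k_j$. It is zero by the uniqueness of partial fractions. So $\bdf$ is a
global model.

For pairs $(p,q)$ of degrees $m$ and $n$ with a greatest common divisor of degree $k$,
put $\bdf(p,q;u,v,w)=(uv-p,\,uw-q)$. Here $u$ is monic of degree $k$, and $v$, $w$ are
coprime of degrees $m-k$, $n-k$. If $\dot uv+u\dot v=\dot uw+u\dot w=0$ with
$\deg\dot u<k$, then $u$ divides $\dot u$, so $\dot u=\dot v=\dot w=0$. Thus the model of
\cite{zeng} is global under the monic normalization.

\subsection{The nonderogatory Jordan Canonical Form problem}\label{s:nonder}

A {\em Jordan bundle} is the set of all $n\times n$ matrices with a given Jordan
structure, the values of the distinct eigenvalues being free. It is a manifold, and
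its dimension exceeds that of its similarity classes by the number of distinct
eigenvalues \cite{arnold,gibson}. A matrix is {\em nonderogatory} if each eigenvalue
has only one Jordan block. For a nonderogatory structure with $k_j$ blocks of size $j$,
put
\begin{equation}\label{charmodel}
\bdf(A;g_1,\ldots,g_n)=g_1g_2^2\cdots g_n^n-\det(xI-A),
\end{equation}
with $A$ in the open set of nonderogatory matrices and $g_j$ as in \S\ref{s:poly}. The
values are polynomials of degree less than $n$. The derivative in the direction
$\dot A$ is $\tr(\mathrm{adj}(xI-A)\,\dot A)$. The coefficients of $\mathrm{adj}(xI-A)$
are monic polynomials in $A$ of degrees $0,\ldots,n-1$, so they are linearly
independent and the Jacobian is surjective. The other conditions follow as in
\S\ref{s:poly}. Hence (\ref{charmodel}) is a global model.

\subsection{The matrix rank-revealing problem}\label{s:rr}

Let $\cC^{m\times n}_r$ be the manifold of complex $m\times n$ matrices of rank $r$.
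After transposing we may assume $n\le m$. We put
\[ s=n-r,\qquad d=rs. \]
The Grassmannian $\Gr$ of $s$-dimensional subspaces of $\CC^n$ has complex dimension
$d$. Let $\kappa:\cC^{m\times n}_r\to\Gr$ be the mapping $A\mapsto\ker A$.

For a fixed $C\in\CC^{n\times s}$, the model of \cite[\S4.1]{zeng} is
\begin{equation}\label{rankmodel}
\bdf(A,X)=(C^\h X-I,\;AX),\qquad X\in\CC^{n\times s}.
\end{equation}
Take it on the open set where $\rank A\ge r$. Its zeros project bijectively onto the set
$D_C$ of rank $r$ matrices on whose kernel $C^\h$ is injective. At a zero, the Jacobian
$(\dot A,\dot X)\mapsto(C^\h\dot X,\dot AX+A\dot X)$ is surjective because $C$ and $X$
have rank $s$. It is injective in $\dot X$ because $\ker C^\h\cap\ker A=\{\bdo\}$.

The complement of $D_C$ is the preimage under $\kappa$ of a closed algebraic subset of
$\Gr$, and this subset avoids any given finite set when $C$ is generic. Each further
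generic $C$ therefore lowers the dimension of the intersection of these subsets, and
$d+1$ of them have an empty intersection. Consequently
\begin{equation}\label{upper}
\mu(\cC^{m\times n}_r)\le d+1.
\end{equation}
If $m=n=r+1$, then $\bdf(A)=\det A$ on the set where $\rank A\ge n-1$ is a global model
with $\cV=\{\bdo\}$.

\section{Rank Modeling Theorem}

In this section $\Pi=\cC^{m\times n}_r$, and we assume $0<r<n\le m$ until
Theorem~\ref{t:rank}. Let $E$ be the bundle with fiber $\CC^n/\ker A$. It is pulled back
from $\Gr$ and is isomorphic to the bundle of ranges of $A$. The normal space of $\Pi$
at $A$ is $\Hom(\ker A,\mathrm{coker}\,A)$. Hence $\det N\cong(\det E)^{m-n}$
holomorphically, and
\begin{equation}\label{stableN}
N\oplus nE\oplus mE^*\;\cong\;\CC^{mn}\oplus\End(E)
\end{equation}
as smooth complex bundles.

Let $\cM=\CC^{m\times r}\times\CC^{r\times n}$ and $\pi(X,Y)=XY$. The set
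$\cP=\pi^{-1}(\Pi)$ of pairs of full rank is the frame bundle of $E$, with $GL_r$
acting by $g\cdot(X,Y)=(Xg^{-1},gY)$. The action is generated by the vector fields
$\xi^\sharp=(-X\xi,\xi Y)$ for $\xi\in\CC^{r\times r}$. The $(1,0)$-form
\[ \theta_0=\partial\log\det(YY^\h) \]
on $\cP$ is $GL_r$-invariant and satisfies $\theta_0(\xi^\sharp)=\tr\xi$. The form
$\dbar\theta_0$ descends to a $(1,1)$-form $\omega$ on $\Pi$. Up to a nonzero constant,
$\omega$ is the pullback under $\kappa$ of the Fubini--Study form of $\Gr$.

We shall show that $\omega$ is $\dbar$-exact wherever a holomorphic model exists, unless
$m=n=r+1$, and that $\omega^d$ is not $\dbar$-exact on $\Pi$.

\begin{lemma}\label{l:exact}
Exclude the case $m=n=r+1$. If $D\subset\Pi$ carries a holomorphic model, then
$\omega=\dbar\beta$ on $D$ for a smooth $(1,0)$-form $\beta$.
\end{lemma}

{\bf Proof.}
We may assume that $D$ is connected, so $D'=\pi^{-1}(D)$ is a connected open subset of
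$\cM$. It suffices to find a holomorphic 1-form $\theta$ on $D'$ with
\begin{equation}\label{theta}
\theta(\xi^\sharp)=\tr\xi\quad\mbox{for all }\xi.
\end{equation}
Indeed, averaging over $U(r)$ preserves (\ref{theta}), and a holomorphic
$U(r)$-invariant form is $GL_r$-invariant. Then $\theta_0-\theta$ descends to the
required form $\beta$.

If $m>n$, then $(\det E)^{m-n}$ is holomorphically trivial on $D$ by (\ref{seq}). So there
is a nowhere vanishing holomorphic function $\phi$ on $D'$ with
$\phi(g\cdot z)=(\det g)^{m-n}\phi(z)$. We take $\theta=d\phi/((m-n)\phi)$.

Now let $m=n$ and $s\ge2$, in which case $\det N$ is trivial on all of $\Pi$. Let
$\rho:\tilde D\to\cM$ be the envelope of holomorphy of $D'$, and lift the fields
$\xi^\sharp$ to $\tilde D$. We claim that $\rho(\tilde D)$ does not meet
\[ \cB=\{(X,Y)\mid\rank X<r\mbox{ and }\rank Y<r\}. \]
Outside $\cB$ the map $\xi\mapsto\xi^\sharp$ is injective at every point. Given the
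claim, the fields $\xi^\sharp$ thus span a trivial subbundle of $T\tilde D$. It is a
direct summand by (P2), which yields $\theta$. We prove the claim in three steps.

{\em Step 1. Extension of the model.}
Pull the solution mapping, and the Jacobians $\bdf_\bdu$ and $\bdf_\bdv$ along its graph,
back to $D'$. By (P1) they extend to holomorphic mappings $\bdh$, $\bda$, $\bdb$ on
$\tilde D$. Write $\tilde\pi=\pi\circ\rho$. The identities
\begin{equation}\label{ids}
\xi^\sharp\bdh=0,\quad\xi^\sharp\bda=0,\quad\xi^\sharp\bdb=0,\qquad
\bda\,d\tilde\pi+\bdb\,d\bdh=0
\end{equation}
hold on $D'$, and therefore on $\tilde D$.

We show that $(\bda,\bdb)$ remains surjective on $\rho^{-1}(\cP)$. This set is
connected, being the complement of a proper analytic subset of $\tilde D$. On it,
$\tilde\pi$ is a submersion to $\Pi$, and the kernel of $d\tilde\pi$ is spanned by the
$\xi^\sharp$. By (\ref{ids}), the range of $(d\tilde\pi,d\bdh)$ is the graph
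$\mathcal T$ of a bundle map $\tilde\pi^*T\Pi\to\cV$, and $(\bda,\bdb)$ induces a map
$(\cU\oplus\cV)/\mathcal T\to\cW$ between bundles of equal rank. The source is an
extension of $\tilde\pi^*N$ by $\cV$, so its determinant bundle is trivial. The
determinant of the map is therefore a holomorphic function $\delta$ on
$\rho^{-1}(\cP)$. By (\ref{seq}) it has no zero on $D'$. Hence $1/\delta$ extends to
$\tilde D$, and by the identity theorem $\delta$ has no zero on $\rho^{-1}(\cP)$.

{\em Step 2. Reduction to rank one.}
Suppose the open set $\rho(\tilde D)$ meets $\cB$. Since $\cB$ is irreducible,
$\rho(\tilde D)$ contains a point $(X_0,Y_0)$ at which $X_0$, $Y_0$ and $X_0Y_0$ all have
rank $r-1$. Then $\CC^r$ is the direct sum of the range of $Y_0$ and the kernel of $X_0$.
After changes of bases, $(X_0,Y_0)$ is the point $x=y=\bdo$ of the slice
\[
X=\begin{bmatrix}I_{r-1}&0\\0&x\end{bmatrix},\quad
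Y=\begin{bmatrix}I_{r-1}&0\\0&y^\top\end{bmatrix},\qquad
x,y\in\CC^{s+1},\quad\|x\|,\|y\|<\varepsilon.
\]
For small $\varepsilon$, a local inverse of $\rho$ places the slice in $\tilde D$.

Let $\cU_1=\CC^{(s+1)\times(s+1)}$ be the lower right block of $\cU$, and let
$\cO\subset\cU_1$ be the set of matrices of rank one. For $x,y\ne\bdo$, the mapping
$(x,y)\mapsto xy^\top$ is a submersion onto the part of $\cO$ of norm less than
$\varepsilon^2$. Its fibers are annuli tangent to $\xi^\sharp$ for
$\xi=\diag(0,\ldots,0,1)$. By (\ref{ids}), the mappings $\bdh$, $\bda$, $\bdb$ descend to
this part of $\cO$ and satisfy $\bda+\bdb\,d\bdh=0$ on $T\cO$.

At $\diag(I_{r-1},xy^\top)$ we have $\cU=T\Pi+\cU_1$, and (\ref{ids}) gives
$\bda(T\Pi)\subset\bdb(\cV)$. So by Step 1, $(\bda,\bdb)$ is already surjective on
$\cU_1\oplus\cV$. Finally, $\dim\cW-\dim\cV=s^2$ is the codimension of $\cO$ in $\cU_1$.

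{\em Step 3. The contradiction.}
Apply Lemma~\ref{l:vertex} to $\cO\subset\cU_1$ and $G=GL_{s+1}\times GL_{s+1}$. The
stabilizer algebra contains $\mathfrak{sl}_s\oplus\mathfrak{sl}_s$, which acts on the
normal space $\CC^{s\times s}$ by left and right multiplication. This action is
irreducible, and both summands act nontrivially since $s\ge2$. Its extension to
$\mathfrak{sl}_{s+1}\oplus\mathfrak{sl}_{s+1}$ is then a tensor product of two nontrivial
irreducible representations. Such a product has dimension at least $(s+1)^2>s^2$. This
contradiction proves the claim. \qed

\begin{lemma}\label{l:nonexact}
The form $\omega^d$ is not $\dbar$-exact on $\Pi$.
\end{lemma}

{\bf Proof.}
Suppose $\omega^d=\dbar\gamma$ with $\gamma$ of type $(d,d-1)$. The group
$U(m)\times U(n)$ acts holomorphically on $\Pi$ and preserves $\omega$. By averaging, we
may assume that it preserves $\gamma$. Define a smooth section $\sigma:\Gr\to\Pi$ of
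$\kappa$ by letting $\sigma(S)$ be the orthogonal projector onto $S^\perp$, followed by
the inclusion $\CC^n\subset\CC^m$.

At $A_0=\diag(I_r,0)$, the tangent space of $\sigma(\Gr)$ lies in the complex subspace
$\mathcal H\subset T_{A_0}\Pi$ of matrices whose two diagonal blocks vanish. For $|t|=1$,
the transformation
\[ A\mapsto\diag(I_r,tI_{m-r})\,A\,\diag(I_r,tI_{n-r}) \]
fixes $A_0$ and acts on $\mathcal H$ as multiplication by $t$. It multiplies forms of
type $(d+1,d-1)$ on $\mathcal H$ by $t^2$. The invariant form $\partial\gamma$ therefore
vanishes on $\mathcal H$. Since $\sigma$ is equivariant under $U(n)$, we obtain
$\sigma^*\partial\gamma=0$ everywhere. So $\sigma^*\omega^d=\sigma^*(\partial+\dbar)\gamma$
is exact on $\Gr$. But it is a nonzero constant multiple of the volume form, which
contradicts Stokes' theorem. \qed

\begin{theorem}[Rank Modeling Theorem]\label{t:rank}
For $0\le r\le n\le m$,
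\[
\mu(\cC^{m\times n}_r)=\begin{cases}1&\mbox{if } m=n=r+1,\\
r(n-r)+1&\mbox{otherwise.}\end{cases}
\]
In the second case the minimum is attained by models of the form {\em(\ref{rankmodel})}.
\end{theorem}

{\bf Proof.}
By \S\ref{s:rr}, only the lower bound in the second case remains, and we may assume
$d>0$. Let $D_1,\ldots,D_k$ cover $\Pi$ and carry holomorphic models. By
Lemma~\ref{l:exact}, $\omega=\dbar\beta_j$ on $D_j$. Choose smooth functions $\chi_j$ on
$\Pi$, supported in $D_j$, such that near every point one of them is identically $1$. Then
\[ \bigwedge_{j=1}^k\big(\omega-\dbar(\chi_j\beta_j)\big)=0\quad\mbox{on }\Pi. \]
Expanding the product shows that $\omega^k$, and every higher power, is $\dbar$-exact.
Lemma~\ref{l:nonexact} gives $k\ge d+1$. \qed

\medskip
The next theorem shows that, when $m-n$ is even, about half of these models are the price
of holomorphy.

\begin{theorem}\label{t:smoothrank}
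Let $0<r<n\le m$, exclude the case $m=n=r+1$, and put $s=n-r$, $d=rs$ and
$\mu_\infty=\mu_\infty(\cC^{m\times n}_r)$.
\begin{itemize}
\item[\em (i)] If $m-n$ is even, then $\mu_\infty\le\lfloor d/2\rfloor+1$.
\item[\em (ii)] If $d$ is even, then $\mu_\infty\ge d/2+1$. If $d$ is odd, then
$\mu_\infty\ge(d-\min\{r,s\})/2+1$.
\end{itemize}
In particular, $\mu_\infty=d/2+1$ when $d$ and $m-n$ are both even.
\end{theorem}

{\bf Proof.}
By (\ref{stableN}), $N$ is stably isomorphic to $\kappa^*\nu$ for a complex bundle $\nu$ on
$\Gr$ in the stable class $\End(E)-nE-mE^*$.

(i) Since $c_1(\nu)=(m-n)c_1(E)$ is divisible by two, $\nu_\RR$ is a spin bundle.
Triangulate $\Gr$ and pass to the barycentric subdivision. For
$0\le j\le\lfloor d/2\rfloor$, take the union of the open stars of the barycenters of
simplices of dimensions $4j,\ldots,4j+3$. These open sets cover $\Gr$, and each deformation
retracts to a complex of dimension at most three. As $B\mathrm{Spin}$ is 3-connected,
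$\nu_\RR$ is stably trivial on each of them. Apply Lemma~\ref{l:smooth} to their
preimages.

(ii) If $k$ smooth models cover $\Pi$, then the Pontryagin class $p_1(N_\RR)$ vanishes on
each of $k$ open sets, so its $k$-th power vanishes on $\Pi$. Since $\kappa$ has a
section, $p_1(\nu_\RR)^k=0$. For even $d$ it thus suffices to show that
$p_1(\nu_\RR)^{d/2}\ne0$ in real cohomology.

Let $x_1,\ldots,x_r$ be the Chern roots of $E$ and $y_1,\ldots,y_s$ those of the kernel
bundle. Their power sums are opposite. Put $t=m+n-2r\ge2s$. The class $p_1(\nu_\RR)$ is the
sum of the squares of the Chern roots of $\nu$, so
\begin{equation}\label{p1}
p_1(\nu_\RR)=-t\sum x_i^2-2\Big(\sum x_i\Big)^2=t\sum y_i^2-2\Big(\sum y_i\Big)^2.
\end{equation}

By Schubert calculus, the integral over $\Gr$ of a symmetric polynomial $\phi(x)$ of degree
$d$ is, up to sign, the coefficient of $(x_1\cdots x_r)^s$ in its expansion in Schur
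polynomials. Regard symmetric polynomials as functions of the eigenvalues of an $r\times r$
Hermitian matrix $X$. Use the Fischer product
$\langle\phi,\psi\rangle=(\phi(\partial)\psi)(0)$ in coordinates that are orthonormal for
the trace form. Its Hermitian extension to polynomials on $\CC^{r\times r}$ is invariant
under $U(r)\times U(r)$. Distinct Schur polynomials lie in inequivalent irreducible summands
for this group, so they are orthogonal. The integral is therefore a nonzero multiple of
$\langle\phi,\det^s\rangle$.

Now let $\phi=\Phi^{d/2}$ for a positive semidefinite invariant quadratic form $\Phi$. Let
$X$ be the centered Gaussian Hermitian matrix with covariance form $\Phi$. The formula
$\mathbb E\,\psi(X)=(e^{\Phi(\partial)/2}\psi)(0)$ shows that
$\langle\Phi^{d/2},\det^s\rangle$ is a positive multiple of $\mathbb E(\det X)^s$.

If $s$ is even, take the definite form $\Phi=t\tr X^2+2(\tr X)^2$. The expectation is then
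positive. If $r$ is even, argue in the same way with the variables $y$ and the form
$t\tr Y^2-2(\tr Y)^2$ on $s\times s$ Hermitian matrices. This form is definite for $t>2s$.
For $t=2s$ it is semidefinite, and the Gaussian matrix $Y$ has a positive density on the
traceless matrices. In that case $m=n$, so $s\ge2$ and $\det Y\ne0$ almost surely. In both
cases $\mathbb E(\det Y)^r>0$.

If $d$ is odd, restrict (\ref{p1}) to a sub-Grassmannian in which $r$ or $s$ is lowered by
one. The same argument, with $t$ unchanged, shows that the powers $(d-s)/2$ and $(d-r)/2$ of
$p_1(\nu_\RR)$ are nonzero. \qed

\section{Jordan Modeling Theorem}

Let $\Pi\subset\CC^{n\times n}$ be a Jordan bundle and $\cO\subset\Pi$ a similarity class.
Along $\cO$, the spectral projectors $P_j(A)$ are tangent to $\Pi$, since adding $tP_j(A)$ to
$A$ only shifts one eigenvalue. They are independent modulo $T_A\cO=\{[X,A]\}$, because
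$\tr(P_i[X,A])=0$ while the matrix $(\tr P_iP_j)$ is invertible. By the dimension count in
\S\ref{s:nonder}, $T\Pi|_\cO$ is the sum of $T\cO$ and a trivial bundle. Thus the normal
bundle of $\Pi$, restricted to $\cO$, is stably isomorphic to the normal bundle $N_\cO$ of
$\cO$ in $\CC^{n\times n}$.

\begin{lemma}\label{l:necessary}
If $\cO$ is derogatory and $(N_\cO)_\RR$ is stably trivial, then $\cO$ has a single
eigenvalue, and its block sizes are $(p,\ldots,p)$, or $(2q,\ldots,2q,q)$ with $q$ odd.
\end{lemma}

{\bf Proof.}
Let $A\in\cO$ be in Jordan form, with blocks $J_1,\ldots,J_l$ of sizes $n_1,\ldots,n_l$. The
operator $X\mapsto J_iX-XJ_j$ has a cokernel of dimension
\[
w_{ij}=\begin{cases}\min\{n_i,n_j\}&\mbox{if $J_i$ and $J_j$ have the same eigenvalue,}\\
0&\mbox{otherwise.}\end{cases}
\]
The torus $T=U(1)^l$, acting by a scalar on each block, commutes with $A$. Conjugation gives
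a mapping $M=U(n)/T\to\cO$. Let $L_1,\ldots,L_l$ be the line bundles on $M$ associated with
the factors of $T$, and put $x_i=c_1(L_i)$. The pullback of $N_\cO$ is
$\bigoplus_{i,j}w_{ij}\Hom(L_j,L_i)$, and its total Chern class is
$\prod_{i<j}(1-(x_i-x_j)^2)^{w_{ij}}$. By Lemma~\ref{l:spin}, the polynomial
\[ Q=\sum_{i<j}w_{ij}(x_i-x_j)^2 \]
lies in the kernel of the map from $H^*(BT;\ZZ)=\ZZ[x_1,\ldots,x_l]$ to $H^*(M;\ZZ)$.

In the Serre spectral sequence of $U(n)\to M\to BT$, the generators of degrees one and three
of $H^*(U(n);\ZZ)$ transgress to the first two Chern classes of $\bigoplus n_iL_i$, namely
\[ c_1=\sum n_ix_i,\qquad c_2=\frac12\Big(c_1^2-\sum n_ix_i^2\Big). \]
Only $H^2(BT)\otimes H^1(U(n))$ and $H^3(U(n))$ have differentials into $H^4(BT)$. Hence
there is a polynomial identity
\begin{equation}\label{Qid}
Q=\gamma\,c_2+\ell\,c_1
\end{equation}
with an integer $\gamma$ and a linear form $\ell$ with integer coefficients.

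Apply the derivation $\sum\partial/\partial x_i$ to (\ref{Qid}). It sends $Q$, $c_1$, $c_2$ to
$0$, $n$, $(n-1)c_1$, and $\ell$ to a constant. We conclude first that $\ell=\alpha c_1$ for a
rational $\alpha$, and then that $\gamma(n-1)+2n\alpha=0$. Comparing the coefficients of
$x_ix_j$ in (\ref{Qid}) now gives
\[ -2w_{ij}=(\gamma+2\alpha)\,n_in_j=\frac\gamma n\,n_in_j\qquad(i\ne j). \]
Since $A$ is derogatory, one of these $w_{ij}$ is nonzero, and hence all are. So there is one
eigenvalue, and $\max\{n_i,n_j\}=n_in_j/w_{ij}$ has the same value $p=-2n/\gamma$ for all
$i\ne j$. The block sizes are therefore $(p,\ldots,p,q)$ with $q\le p$.

Since $\gamma$ is an integer, $p$ divides $2n$, and so $p$ divides $2q$. Thus $p=q$ or $p=2q$.
In the second case $\alpha=(n-1)/(2q)$, and the coefficient of $\ell$ belonging to the small
block is $\alpha q=(n-1)/2$. It is an integer, so $n$ is odd, and $q$ is odd. \qed

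\begin{lemma}\label{l:sufficient}
If $\cO$ has a single eigenvalue and block sizes $(p,\ldots,p)$, or $(2q,\ldots,2q,q)$ with
$q$ odd, then $(N_\cO)_\RR$ is stably trivial.
\end{lemma}

{\bf Proof.}
Let $k$ be the number of blocks of size $p$, respectively $2q$. The centralizer in $GL_n$ of
the Jordan form is the semidirect product of a unipotent group with $GL_k$, respectively
$GL_k\times GL_1$. It deformation retracts to $H=U(k)$, respectively $H=U(k)\times U(1)$.
Hence $U(n)/H\to\cO$ is a homotopy equivalence, and we may work over the compact manifold
$U(n)/H$. Let $E$ and $L$ be the bundles associated with the factors $U(k)$ and $U(1)$. The
normal bundle decomposes by blocks as in the previous proof.

In the first case $pE$ is the trivial bundle $\CC^n$, and
\[ N_\cO\cong p\End(E)\cong\Hom(pE,E)\cong nE=k\,(pE) \]
is trivial.

In the second case put $F=2E\oplus L$. Then $qF$ is the trivial bundle $\CC^n$, where
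$n=(2k+1)q$, and
\[ N_\cO\cong2q\End(E)\oplus q\Hom(E,L)\oplus q\Hom(L,E)\oplus\CC^q. \]
Write $\Herm(\cdot)$ for the real bundle of Hermitian endomorphisms. For any Hermitian bundles,
\[
\End(F_1)_\RR\cong2\Herm(F_1),
\]
\[
\Herm(F_1\oplus F_2)\cong\Herm(F_1)\oplus\Herm(F_2)\oplus\Hom(F_1,F_2)_\RR.
\]
In particular $\Herm(F)\cong4\Herm(E)\oplus2\Hom(E,L)_\RR\oplus\RR$, and so
\[ (N_\cO)_\RR\cong q\Herm(F)\oplus\RR^q. \]
Let $\eta$ be the class of $\Herm(F)$ in the group of stable classes of real bundles. The
bundles
\[
q^2\Herm(F)\cong\Herm(qF),\qquad 2q\Herm(F)\cong\Hom(qF,F)_\RR\cong(2k+1)(qF)_\RR
\]
are trivial, so $q^2\eta=2q\eta=0$. Since $q$ is odd, $\gcd(q^2,2q)=q$. Therefore
$q\eta=0$. \qed

\begin{theorem}[Jordan Modeling Theorem]\label{t:jordan}
Let $\Pi$ be a Jordan bundle in $\CC^{n\times n}$ and $\cO$ a similarity class in $\Pi$.
\begin{itemize}
\item[\em (i)] The following are equivalent:
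\begin{itemize}
\item[\em (a)] $\Pi$ has a global smooth model;
\item[\em (b)] $\cO$ is parallelizable as a real manifold;
\item[\em (c)] the matrices of $\Pi$ are nonderogatory, or they have a single eigenvalue with
block sizes either $(p,\ldots,p)$ or $(2q,\ldots,2q,q)$ with $q$ odd.
\end{itemize}
\item[\em (ii)] $\Pi$ has a global holomorphic model if and only if its matrices are
nonderogatory or scalar.
\end{itemize}
\end{theorem}

{\bf Proof.}
(i) The class $\cO$ is a point or a connected noncompact manifold. In the latter case it has
the homotopy type of a complex of dimension less than $\dim_\RR\cO$, so $T\cO$ is trivial as a
real bundle as soon as it is stably trivial. Thus (b) is equivalent to the stable triviality
of $(N_\cO)_\RR$. Now (a) implies (b) by Lemma~\ref{l:smooth} and the remark opening this
section, and (b) implies (c) by Lemma~\ref{l:necessary}. Assume (c). The nonderogatory case is
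covered by (\ref{charmodel}). Otherwise $\Pi\cong\CC\times\cO$, and (a) follows from Lemmas
\ref{l:sufficient} and \ref{l:smooth}.

(ii) The mappings (\ref{charmodel}) and $\bdf(A,\lambda)=A-\lambda I$ are global models in the
two stated cases. Suppose that a derogatory, nonscalar Jordan bundle $\Pi$ has a global
holomorphic model $\bdf$. By (i) it has a single eigenvalue. So $\Pi=\CC I+\cO$, where we now
choose $\cO$ to be the nonzero nilpotent class in $\Pi$. Regard $\cO$ as an orbit of
$G=PGL_n$ in the space $\mathfrak{sl}_n$ of traceless matrices.

Along $\cO$, let $\bda$ be the restriction of $\bdf_\bdu$ to $\mathfrak{sl}_n$ and let
$\bdb=\bdf_\bdv$. Since $I$ is tangent to $\Pi$, the vector $\bdf_\bdu I$ lies in the range of
$\bdb$, so $(\bda,\bdb)$ is surjective. The other hypotheses of Lemma~\ref{l:vertex} hold by
(\ref{seq}) and (P3). For $A\in\cO$, the algebra $\mathfrak g_A$ is the centralizer of $A$ in
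$\mathfrak{sl}_n$, and the trace form identifies the normal space with $\mathfrak g_A^*$. The
coadjoint representation of $\mathfrak g_A$ is therefore the restriction of a representation
$R$ of $PGL_n$. As $A$ is not scalar,
\[ \dim R=\dim\mathfrak g_A\le(n-1)^2<n^2-n. \]
The highest weight of a nontrivial irreducible representation of $PGL_n$ is a nonzero dominant
element of the root lattice. It dominates the highest root, so all $n^2-n$ roots occur as
weights. Hence $R$ is trivial and $\mathfrak g_A$ is commutative. But $A$ has at least two
Jordan blocks, and the projector onto the first does not commute with a nonzero intertwiner
from the first to the second. This is a contradiction. \qed

\medskip
When no global model exists, the number of models can grow quadratically with $n$.

\begin{corollary}
Let $\Pi$ be the Jordan bundle of diagonalizable $n\times n$ matrices with one eigenvalue of
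multiplicity $s\ge2$ and $n-s$ simple eigenvalues. If $n-s$ is even, then
$\mu(\Pi)\ge\mu_\infty(\Pi)\ge s(n-s)/2+1$.
\end{corollary}

{\bf Proof.}
A similarity class $\cO\subset\Pi$ is homotopy equivalent to $U(n)/(U(s)\times U(1)^{n-s})$.
This is a flag bundle over $\Gr$, so the cohomology of $\Gr$ injects into that of $\cO$. Up to
a trivial summand, $N_\cO$ is the endomorphism bundle of the multiple eigenspace. Its first
Pontryagin class is $2s\sum y_i^2-2(\sum y_i)^2$, which is (\ref{p1}) with $t=2s$. By the proof
of Theorem~\ref{t:smoothrank}, its power $s(n-s)/2$ is nonzero, and the bound follows in the
same way. \qed

\section{The choice of a model: Concluding remarks and examples}

The generic matrix $C$ in (\ref{rankmodel}) cannot be designed away. For $0<r<n\le m$, apart
from square matrices of nullity one, any method based on holomorphic models must choose its
model according to the data. The same holds for every derogatory, nonscalar Jordan structure.

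\begin{example}\em
For $4\times4$ matrices of ranks $1$, $2$ and $3$, Theorem~\ref{t:rank} gives $\mu=4$, $5$ and
$1$. Theorem~\ref{t:smoothrank} and the determinant give $\mu_\infty=2$, $3$ and $1$. The last
case depends on the matrix being square: the $5\times4$ matrices of rank $3$ need four
holomorphic models.
\end{example}

\begin{example}\em
The three Jordan bundles used in \cite[Example 3]{zeng} to explain Godunov's $7\times7$ matrix
are nonderogatory. For the structure $J_4(\lambda_1)\oplus J_3(\lambda_2)$, the model
(\ref{charmodel}) reads
\[ (x-\lambda_1)^4(x-\lambda_2)^3=\det(xI-A). \]
These are seven equations in two unknowns, valid on the whole bundle of codimension five.
Among all derogatory, nonscalar structures of order seven, exactly one has a global smooth
model. It has a single eigenvalue with block sizes $(2,2,2,1)$.
\end{example}

\begin{example}\em
For a single eigenvalue with block sizes $(4,2)$, the proof of Lemma~\ref{l:necessary} has
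$c_1=4x_1+2x_2$ and $c_2=6x_1^2+8x_1x_2+x_2^2$. Here
\[ Q=2(x_1-x_2)^2=-3c_2+\big(5x_1+\tfrac52x_2\big)c_1. \]
The obstruction $Q$ thus has order exactly two. Both the Pontryagin class $p_1=2Q$ and the
Stiefel--Whitney class $w_4=Q\bmod2$ of the normal bundle vanish, so neither detects that a
global model is impossible.
\end{example}

Our lower bounds concern models that satisfy all four conditions of \cite{zeng}. They do not
apply to systems with redundant equations, or with several solutions at one data point. They do
hold whatever the unknown $\bdv$ represents. Conversely, the global models constructed here
describe the manifold but need not deliver a basis of the kernel or a Jordan basis. We have not
determined $\mu_\infty(\cC^{m\times n}_r)$ in general when $r(n-r)$ or $m-n$ is odd, nor the exact
modeling numbers of the Jordan bundles that have no global model.

\end{document}
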